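# CONVEX GAMES IN DISGUISE

Claude

*Autonomous unpublished manuscript*

### A converse of the Bohnenblust–Karlin–Shapley theorem for smooth and analytic pay-offs

## I. Background.

Let $A$ be a compact metric space, $B$ a compact convex region with interior in $\mathbb R^n$, and $M(x,y)$ a continuous pay-off on $A\times B$. The $x$-player maximizes. The functions $M_x=M(x,\cdot)$ are the *sections* of the game. For a mixed strategy $p$ on $A$ put

$$M_p=\int M_x\,dp(x),\qquad v(p)=\min_B M_p,\qquad w_p=M_p-v(p).$$

The zeros of $w_p$ are the *best replies* to $p$. The *order* of $p$ is the number of points in its support.

Call the game *convex* if all its sections are convex. Bohnenblust, Karlin and Shapley [2, Theorem 2, Corollary 2.1] proved that a convex game has a pure optimal $y$-strategy and an optimal $x$-strategy of order at most $n+1$. They also noticed that some non-convex games yield to this theorem once the $y$-player is given extra strategies which make the pay-off convex but gain him nothing. We ask how far that device reaches.

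Two games with the same set $A$ will be called *equivalent* if they have the same function $v$. The *convex dimension* $d(M)$ is the least dimension of the $y$-player's region in a convex game equivalent to $M$. It is $\infty$ if there is no such game.

A *side payment* is a continuous function $f(x)$ added to the pay-off. The optimal $x$-strategies of $M+f$ are the maximizers of $v(p)+\int f\,dp$. Equivalent games therefore have the same value and the same optimal $x$-strategies under every side payment. Call $M$ *finitely solvable* if every $M+f$ has an optimal $x$-strategy of finite order, and let $N(M)$ be the supremum over $f$ of the least such order. Since side payments preserve convexity, the theorem of [2] gives

$$N(M)\le d(M)+1. \tag{1}$$

A converse has to take side payments into account. One dominant strategy gives a game a pure solution, however complicated its other sections may be.

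Several classes of games with finite solutions are known. Games of *finite rank*, whose sections span a finite-dimensional space, become linear on a moment space [4], so that $d(M)<\infty$. Glicksberg [8] and Karlin [12] treated pay-offs on the square with a higher $y$-derivative of constant sign, and Karlin [12] treated bell-shaped kernels. Gross [10] showed, on the other hand, that a rational pay-off can have the Cantor distribution as its only solution. Later work has relied on convexity or finite rank [3], or has assumed finite support [19].

The closest work on convex dimension is in statistical learning. Ramaswamy and Agarwal [16] and Finocchiaro, Frongillo and Waggoner [6] bound the dimension of convex substitutes for a loss matrix. For such matrices, equality of the functions $v$ is the embedding criterion of [6], and the dimension is always finite. Finocchiaro and Frongillo [5] obtain convex losses for regular real-valued statistics. The "hidden convexity" of [7] is a hypothesis on the game. I know of no earlier theorem deducing convex structure from the finiteness of solutions.

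## II. Summary and discussion of results.

Let $C^k(B)$ consist of the restrictions to $B$ of $C^k$ functions on $\mathbb R^n$, with $\|u\|_k=\max_{|\alpha|\le k}\max_B|\partial^\alpha u|$. A game is *smooth* if $x\mapsto M_x$ is continuous into $C^\infty(B)$. Neighborhoods of smooth games are defined by the norms $\sup_x\|M_x\|_k$.

The main result is the following.

> Let $A$ be infinite and $B$ semialgebraic, for instance a polytope or a ball. All smooth games near a given one are finitely solvable if and only if all smooth games near it are equivalent to convex games of one bounded dimension (Theorem 2).

Thus convexity, in suitable coordinates, accounts for every instance of finite solvability that survives smooth perturbation. The coordinates are explicit. One replaces $y$ by its monomials up to some degree and extends the pay-off to their convex hull.

The situation described is also the usual one. When $B$ is a cube, these games form an open dense set of smooth games (Theorem 3). The typical smooth game on a cube is therefore a finite-dimensional convex game in disguise, and one bound on the order serves for all its side payments.

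For analytic pay-offs less perturbation is needed.

* If $B=[0,1]$ and $M$ is analytic in both variables, none is needed: $N(M)<\infty$ if and only if $d(M)<\infty$ (Theorem 4).
* For semialgebraic $B$ of any dimension, if the sections are analytic and all best replies are interior, it suffices to add small functions of $y$ alone (Corollary 2.2).
* A smooth game with analytic sections stays finitely solvable under the addition of every smooth convex $g(y)$ only if it is itself convex or of finite rank (Corollary 2.3).

Some perturbation is unavoidable when $n\ge2$. In §VII we exhibit an analytic game on a disc with $N\le3$ and $d=\infty$. The same example shows that $d$ cannot be bounded in terms of $N$ even when it is finite. No converse is claimed for pay-offs that are merely continuous.

## III. Theorem on convex extensions.

The first lemma adapts the moment-space construction of [4].

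**LEMMA 1.1.** *Let $E\subset C(B)$ be a finite-dimensional space containing the constants, and let $R>0$. Call $e\in E$ a minorant for $x$ if $e\le M_x$ and $\max e-\min e\le R$. Suppose that for every $p=\sum\lambda_i\delta_{x_i}$ of finite order there are minorants $e_i$ for $x_i$ with $\sum\lambda_ie_i\ge v(p)$ on $B$. Then $d(M)\le\dim E-1$.*

Proof: Let $\iota(y)\in E^*$ be evaluation at $y$, and let $B^*$ be the convex hull of $\iota(B)$. It is compact and lies in the hyperplane $z(1)=1$. Define

$$M^*(x,z)=\sup\{z(e): e\text{ a minorant for }x\}.$$

This is convex in $z$. It is Lipschitz in $z$, uniformly in $x$, because the minorants are bounded modulo constants. Subtracting a constant from a minorant shows that $|M^*(x,z)-M^*(x',z)|\le\|M_x-M_{x'}\|_0$. So $M^*$ is continuous.

Since $M^*(x,\iota(y))\le M(x,y)$, we have $v^*\le v$. For $p$ of finite order and $z\in B^*$,

$$\sum\lambda_iM^*(x_i,z)\ge z\Big(\sum\lambda_ie_i\Big)\ge v(p).$$

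Hence $v^*=v$ on strategies of finite order, and by weak continuity on all strategies. ∎

Next we need interpolation with an error bound that does not deteriorate when nodes coalesce. The lemma is a form of Kergin's theorem [13].

**LEMMA 1.2.** *Given $z_1,\dots,z_K\in B$, not necessarily distinct, there is a linear map $I$ from $C^K(B)$ to the polynomials of degree less than $K$ such that*

$$|u(y)-Iu(y)|\le n^{K/2}\|u\|_K\prod_j|y-z_j|\qquad(y\in B).$$

*The coefficients of $Iu$ are bounded by $C\|u\|_K$, where $C$ depends only on $K$ and $B$.*

Proof: For $K=0$ take $I=0$. Otherwise write

$$u(y)=u(z_1)+\sum_i(y-z_1)_i\,u_i(y),\qquad u_i(y)=\int_0^1\partial_iu(z_1+t(y-z_1))\,dt.$$

Then $\|u_i\|_{K-1}\le\|u\|_K$. Replace each $u_i$ by its interpolant at $z_2,\dots,z_K$. Both bounds follow by induction. ∎

**THEOREM 1.** *Let $K\ge1$ and $M_x=a_x+\theta(x)h_x$. Here the $a_x$ lie in a finite-dimensional space $F\subset C(B)$, the function $\theta\ge0$ is bounded, and the $h_x$ lie in a compact subset of $C^{2K}(B)$. Suppose there is $c>0$ such that for each $p$ of finite order there are $z_1,\dots,z_K\in B$ with*

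$$w_p(y)\ \ge\ c\Big(\int\theta\,dp\Big)\prod_{j=1}^K|y-z_j|^2\qquad(y\in B). \tag{2}$$

*Choose $D\ge2K$ so large that every $h_x$ is within $c/(2n^K)$, in the norm $\|\cdot\|_{2K}$, of a polynomial of degree at most $D$. Then*

$$d(M)<\dim F+\binom{n+D}{n}.$$

*The equivalent convex game can be chosen to contain $M$ as a subgame.*

Proof: Such a $D$ exists by compactness and the density of polynomials. Let $E$ be the sum of $F$ and the polynomials of degree at most $D$. Fix $p$, and let $\pi\in E$ be the product in (2).

Let $q_x$ be the polynomial approximating $h_x$. Apply Lemma 1.2 to $h_x-q_x$, with each $z_j$ taken twice. This gives a polynomial $r_x$ of degree less than $2K$ with $|h_x-q_x-r_x|\le c\pi/2$. Put

$$e_x=a_x+\theta(x)\,(q_x+r_x-c\pi/2)\in E .$$

Then

$$M_x-c\,\theta(x)\pi\le e_x\le M_x .$$

So the $e_x$ are minorants, for an $R$ independent of $p$ and $x$. Averaging the left inequality and using (2) gives $\int e_x\,dp\ge v(p)$. Lemma 1.1 now applies.

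For the last assertion, fix $y_0\in B$. If $C$ is large, the tangent plane of $h_x$ at $y_0$ minus $C|y-y_0|^2$ lies below $h_x$, for all $x$ and $y_0$. After $R$ is enlarged, this yields a minorant for $x$ that equals $M_x$ at $y_0$. Thus $M^*(x,\iota(y_0))=M(x,y_0)$. ∎

We say that $M$ is *of type* $(K,c)$ if (2) holds with $\theta\equiv1$ for every $p$.

**COROLLARY 1.1.** *Let $x\mapsto M_x$ be continuous into $C^2(B)$. If $M$ is of type $(1,c)$, then $d(M)<\infty$. This is the case if $B$ carries a Riemannian metric in which any two points are joined by a geodesic inside $B$, and all sections have second derivative at least $c_0>0$ along unit-speed geodesics.*

Proof: Take $F=0$ and $\theta=1$. In the Riemannian case, follow a geodesic from a best reply $z_1$ to $y$. The initial slope of $w_p$ is non-negative, so $w_p(y)$ is at least $c_0/2$ times the squared length of the geodesic. That length is at least a fixed multiple of $|y-z_1|$. ∎

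## IV. Application to games.

All games in this section are smooth, and $g$ denotes a function of $y$ alone in $C^\infty(B)$. The task is to pass from finite solvability to the inequality (2).

The first two lemmas turn infinitely many best replies into a game with no finite solution. Forcing prescribed strategies to be optimal is an idea of Glicksberg and Gross [9].

**LEMMA 2.1.** *Suppose that $M_p$ is minimized at every point of a countable set $Z$, and that the restrictions of the sections to $Z$ span an infinite-dimensional space. Then there are $g$ arbitrarily near $0$ for which $M+g$ is not finitely solvable.*

Proof: By compactness of $A$, there is a point $x_\infty$ such that the sections from each of its neighborhoods have infinite rank on $Z$. Choose $x_i\to x_\infty$ with the functions $M_{x_i}|_Z$ linearly independent. Choose $p_0$ of finite order with $M_{p_0}$ near $M_p$. Let $S$ be the countable compact set consisting of the support of $p_0$, the $x_i$ and $x_\infty$.

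Let $V$ be the linear span of $1$ and the functions $M_x|_Z$ with $x\in S$. It is a countable union of finite-dimensional spaces $V_m$. In the compact space $\prod_i[0,\varepsilon2^{-i}]$, the set of $\lambda$ with $\sum\lambda_iM_{x_i}|_Z\in V_m$ is closed. It is nowhere dense, since some $M_{x_i}|_Z$ lies outside $V_m$ and that coordinate can be varied. By Baire's theorem there is a $\lambda$ for which the strategy

$$p'=\Big(1-\sum\lambda_i\Big)p_0+\sum\lambda_i\delta_{x_i}$$

satisfies $M_{p'}|_Z\notin V$.

Put $g=M_p-M_{p'}$, which is as small as we please, and $M'=M+g$. Then $M'_{p'}=M_p$. Let $\nu$ be a probability on $Z$ charging every point, and set

$$f(x)=-\int M'_x\,d\nu-\operatorname{dist}(x,S).$$

For every strategy $q$ we have $v'(q)+\int f\,dq\le0$. Equality holds exactly when $q$ is supported in $S$ and $M'_q$ is minimized at every point of $Z$. It holds for $p'$, so the value of $M'+f$ is $0$.

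If $q$ is optimal, then $M_q-M_{p'}=M'_q-M'_{p'}$ is constant on $Z$. Were $q$ of finite order, this would put $M_{p'}|_Z$ in $V$. ∎

**LEMMA 2.2.** *Suppose that $u=M_p+g_0$ has infinitely many minimizers.*

*(i) If $A$ is infinite, every neighborhood of $M+g_0$ contains a game that is not finitely solvable.*

*(ii) If $M$ has infinite rank, its sections are analytic in the interior of $B$, and infinitely many of the minimizers are interior, then such a game can be found in the form $M+g$, with $g$ arbitrarily near $g_0$.*

Proof: Choose minimizers $z_1,z_2,\dots$ that are the centers of disjoint closed balls. In case (ii) take the balls interior to $B$. Let $\chi_j$ be smooth, supported in the $j$-th ball, and equal to $1$ near $z_j$.

(i) Choose $x_i\in A$ and continuous functions $b_j$ with $b_j(x_i)=\delta_{ij}$. Let $G=\sum\varepsilon_jb_j(x)\chi_j(y)$. The $m$-th leading minor of the matrix $(M+g_0+G)(x_i,z_j)$ is an affine function of $\varepsilon_m$, whose slope is the preceding minor. We can therefore choose the $\varepsilon_j$ successively so that all these minors are non-zero and the series converges to an arbitrarily small smooth game.

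In the game $M+g_0+G-G_p$, the strategy $p$ still yields $u$, and the sections have infinite rank on $\{z_j\}$. Apply Lemma 2.1.

(ii) Choose linearly independent sections $M_{x_1},M_{x_2},\dots$. We choose points $z_j'$ near $z_j$ successively so that all leading minors of $M(x_i,z'_j)$ are non-zero. This is possible because the $m$-th minor, as a function of $z_m'$, is a non-trivial combination of sections and so cannot vanish on an open set.

If the $z'_j$ are taken close enough to the $z_j$, the map

$$\Phi(y)=y+\sum_j\chi_j(y)(z_j-z'_j)$$

is smooth, is arbitrarily near the identity, maps $B$ into $B$, and sends $z_j'$ to $z_j$. Then $u\circ\Phi$ is minimized at every $z'_j$. Apply Lemma 2.1 to $M+g_0+(u\circ\Phi-u)$. ∎

The next lemma converts many minimizers into infinitely many. The derivative estimate in its proof is the one used in Yomdin's reparametrization of semialgebraic functions [20].

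**LEMMA 2.3.** *Let $B$ be semialgebraic. Given $k\ge1$, $r>0$ and $R$, there is an integer $\ell$ with the following property. If $u\in C^\infty(B)$ has $\|u\|_{k+1}\le R$ and more than $\ell$ minimizers, then some $u'\in C^\infty(B)$ with $\|u'-u\|_k<r$ has infinitely many minimizers.*

Proof: Let $\rho_0<\min(1,\tfrac12\operatorname{diam}B)$; it will be fixed below. For $z\in B$ and a polynomial $P$ of degree at most $k$, put

$$\mu(t)=\min\{P(y):y\in B,\ |y-z|=t\}\qquad(0<t\le\rho_0).$$

These functions form a semialgebraic family. By cell decomposition [1], there is an integer $J$, depending only on $B$ and $k$, with two properties:

* Each set $\{t:\mu(t)\le Ct^{k+1}\}$ has at most $J$ components.
* Apart from their endpoints, at most $J$ intervals cover $(0,\rho_0]$, on each of which $\mu$ is analytic and each of $\mu',\dots,\mu^{(k+1)}$ keeps one sign or vanishes identically.

Any large enough finite subset of $B$ contains points $z,y_0,\dots,y_J$ whose distances $t_i=|y_i-z|$ satisfy $t_0\le\rho_0$ and $0<t_{i+1}\le t_i/2$. To see this, use the pigeonhole principle to find nested subsets $X_0\supset\dots\supset X_J$ with at least two points each, such that $\operatorname{diam}X_0\le\rho_0$ and $\operatorname{diam}X_{i+1}\le\frac14\operatorname{diam}X_i$. Take $z\in X_J$, and take $y_i\in X_i$ at distance at least $\frac12\operatorname{diam}X_i$ from $z$. This determines $\ell$ in terms of $\rho_0$.

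Choose such points among the minimizers of $u$. Let $w=u-\min u$, and let $P$ be its Taylor polynomial of degree $k$ at $z$. Below, $C,C',C''$ depend only on $B,k,R$. We have

$$|\partial^\alpha(w-P)(y)|\le C|y-z|^{k+1-|\alpha|}\qquad(|\alpha|\le k).$$

Hence $\mu(t)\ge-Ct^{k+1}$ for all $t$, and $\mu(t_i)\le Ct_i^{k+1}$. Two of the $t_i$ lie in one component of $\{\mu\le Ct^{k+1}\}$. So $|\mu|\le C(2\rho)^{k+1}$ on some interval $[\rho,2\rho]\subset(0,\rho_0]$.

Pass to a subinterval of length $\rho/J$ on which $\mu$ is analytic and $\mu',\dots,\mu^{(k)}$ are monotone. If a function is bounded by $a$ on an interval of length $s$ and has a monotone derivative, the mean value theorem bounds the derivative by $6a/s$ on the middle third. After $k$ such steps we have an interval $T$, of length $\rho/(3^kJ)$, on which

$$|\mu^{(j)}|\le C'\rho^{k+1-j}\qquad(0\le j\le k).$$

Let $0\le\chi\le1$ be a standard cut-off function of $|y-z|$, supported where $|y-z|$ is interior to $T$ and equal to $1$ on the middle third of $T$. Define

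$$w'=(1-\chi)w+\chi\cdot\big(P-\mu(|y-z|)\big).$$

Then $w'\ge0$ on $B$, and $w'$ has a zero on each sphere about $z$ on which $\chi=1$. By Leibniz's rule, $\|w'-w\|_k\le C''\rho$. Fix $\rho_0<r/C''$ and take $u'=w'+\min u$. ∎

The last lemma converts a stable bound on the number of minimizers into a growth estimate.

**LEMMA 2.4.** *Let $k\ge1$ and $u\in C^\infty(B)$. Suppose that every smooth $u'$ with $\|u'-u\|_k<r$ has at most $\ell$ minimizers. Then there are $z_1,\dots,z_{k\ell}\in B$ with*

$$u(y)-\min u\ge c\prod_j|y-z_j|^2\qquad(y\in B),$$

*where $c>0$ depends only on $k,r,\ell$ and $B$.*

Proof: Fix a smooth $0\le\chi\le1$, with compact support in the open unit ball and $\chi(0)=1$. Choose $\gamma>0$ with $\gamma\|\chi\|_{C^k(\mathbb R^n)}<r$. Put $w=u-\min u$. For $0<\varepsilon<\gamma$ define

$$\rho(y)=\big((w(y)+\varepsilon)/\gamma\big)^{1/k}.$$

Consider the balls with center $y\in B$ and radius $\rho(y)$, for those $y$ with $\rho(y)\le1$.

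No $\ell+1$ of these balls are disjoint. Suppose otherwise, and let the centers be $y_j$ and the radii $\rho_j$. Put $\chi_j(y)=\chi((y-y_j)/\rho_j)$, and let $t_j$ be the largest number with $w-t_j\chi_j\ge0$ on $B$. Then $0\le t_j\le w(y_j)\le\gamma\rho_j^k$, so $\|\sum t_j\chi_j\|_k<r$. But $w-\sum t_j\chi_j$ is non-negative and has a zero in each ball, contrary to hypothesis.

Now select balls one at a time. Each is to be disjoint from those already selected, with radius at most twice the infimum of the radii still available. The process stops after at most $\ell$ steps. Let $Z$ be the set of selected centers.

The ball about any $y$ with $\rho(y)\le1$ meets a selected ball of radius at most $2\rho(y)$. Therefore, with $\Delta=\max(3,\operatorname{diam}B)$, we have $\operatorname{dist}(y,Z)\le\Delta\rho(y)$. This inequality is trivial when $\rho(y)>1$. Letting $\varepsilon\to0$ along a subsequence, we obtain a set $Z$ of at most $\ell$ points with

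$$w(y)\ge\gamma\Delta^{-k}\operatorname{dist}(y,Z)^k\qquad(y\in B).$$

List $Z$ as $\ell$ points, with repetitions, and then repeat each point $k$ times. The resulting product $\prod|y-z_j|^2$ is at most $\Delta^{2k\ell}\operatorname{dist}(y,Z)^k$. ∎

**THEOREM 2.** *Let $A$ be infinite, $B$ semialgebraic and $M$ smooth. The following are equivalent.*

*(a) Every game in some neighborhood of $M$ is finitely solvable.*

*(b) Throughout some neighborhood of $M$ there is one bound on the number of best replies to a mixed strategy.*

*(c) All games in some neighborhood of $M$ are of one type $(K,c)$.*

*(d) The convex dimension is bounded on some neighborhood of $M$.*

*The implications (b) ⇒ (c) ⇒ (d) ⇒ (a) hold for every $A$ and $B$.*

Proof: Assume (a) for all games within $r$ of $M$ in the norm of order $k\ge1$. By Lemma 2.2(i), every smooth $u$ with $\|u-M_p\|_k<r$ for some $p$ has finitely many minimizers. Apply Lemma 2.3 with $r/2$ in place of $r$ and $R=\sup_x\|M_x\|_{k+1}+r$. It gives one bound on the number of minimizers of all smooth $u$ with $\|u-M_p\|_{k+1}<r/2$ for some $p$. This proves (b).

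Assume (b), and let $M'$ lie in the neighborhood of half the radius. Any function near $M'_p$ has the form $(M'+g)_p$ with $g$ small. So Lemma 2.4 applies to $M'_p$, with constants independent of $M'$ and $p$. This proves (c).

Assume (c). Choose $D\ge2K$ so that each $M_x$ is within $c/(4n^K)$ of a polynomial of degree at most $D$, in the norm $\|\cdot\|_{2K}$. The same $D$ then serves in Theorem 1 for all games of the neighborhood that lie within $c/(4n^K)$ of $M$ in that norm. This proves (d).

Finally, (d) implies (a) by (1). ∎

**COROLLARY 2.1.** *Let $B=[0,1]$, and let $M$ be smooth with $\partial^kM/\partial y^k>0$ for some $k\ge1$. Then $d(M)<\infty$.*

Proof: The hypothesis persists in a neighborhood of $M$. By Rolle's theorem it allows at most $k+1$ best replies, so (b) holds. ∎

Thus the games of [8, 12] with a strict derivative condition are convex games in disguise.

**COROLLARY 2.2.** *Let $B$ be semialgebraic and $M$ smooth. Suppose that the sections are analytic in the interior of $B$ and that every best reply is interior. Then $M+g$ is finitely solvable for all $g$ near $0$ if and only if $d(M+g)$ is bounded for $g$ near $0$.*

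Proof: If $M$ has finite rank, both statements hold. Suppose it has infinite rank. By compactness, the $w_p$ have a common positive lower bound on $\partial B$. So all minimizers of $M_p+g$ are interior when $g$ is small. Repeat the proof of Theorem 2 with Lemma 2.2(ii) in place of Lemma 2.2(i). Every perturbation used then depends on $y$ alone. ∎

**COROLLARY 2.3.** *Let $M$ be smooth, with sections analytic in the interior of $B$. Then $M+g$ is finitely solvable for every convex $g\in C^\infty(B)$ if and only if $M$ is convex or of finite rank.*

Proof: Sufficiency follows from (1). Conversely, let $M$ have infinite rank and a non-convex section $M_x$. Choose coordinates so that $0$ is interior to $B$ and $\partial_1^2M_x(0)<0$. For large $\Lambda$, the function $\Lambda\sum_{i\ge2}y_i^2-M_x$ has a positive definite Hessian on some ball $|y|\le2\delta$ interior to $B$.

Let $\varphi$ be smooth and convex, zero on $(-\infty,\delta^2]$, with $\varphi'>0$ beyond. Put

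$$u=\Lambda\sum_{i\ge2}y_i^2+\Lambda'\varphi(|y|^2).$$

For large $\Lambda'$, the function $g_0=u-M_x$ has a positive definite Hessian throughout $B$. Also $u=M_x+g_0$ is minimized along an interior segment. Lemma 2.2(ii) provides $g$ near $g_0$, and hence convex, such that $M+g$ is not finitely solvable. ∎

## V. The typical game.

Here $B=[0,1]^n$. The following lemma is a uniform version of the familiar fact that a map germ of finite multiplicity has boundedly many zeros nearby.

**LEMMA 3.1.** *Given $D\ge1$, $\varepsilon>0$ and $R$, there is $\delta>0$ with the following property. Let*

$$u=Q+\varepsilon\sum_iy_i^{D+1}+h,$$

*where $Q$ is a polynomial of degree at most $D$ with coefficients bounded by $R$, and $\|h\|_{D^n+2}<\delta$. Then $u$ has at most $D^n$ critical points in $B$.*

Proof: Suppose that $Z$ is a set of $\ell=D^n+1$ critical points. On $Z$ we have $y_i^D=Q_i+h_i$, where

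$$Q_i=-\frac{\partial_iQ}{(D+1)\varepsilon},\qquad h_i=-\frac{\partial_ih}{(D+1)\varepsilon},\qquad\deg Q_i<D .$$

Let $\Pi$ be the space of polynomials of degree less than $\ell$. Let $V$ be the span of the $D^n$ monomials with all exponents less than $D$. By induction on the degree, each $\phi\in\Pi$ can be written

$$\phi=\phi_0+\sum_i(y_i^D-Q_i)\phi_i,\qquad\phi_0\in V,\quad\phi_i\in\Pi .$$

The maps $\phi\mapsto\phi_i$ can be taken linear, with norms bounded in terms of $n,D,\varepsilon,R$.

Let $I$ be the interpolation map of Lemma 1.2 for the points of $Z$, and put $T\phi=I(\sum h_i\phi_i)$. Then $\phi-T\phi=\phi_0$ on $Z$. The operator $T$ on $\Pi$ has norm $O(\delta)$, uniformly in $Z$. For small $\delta$ the map $\phi\mapsto\phi-T\phi$ is therefore onto, and every member of $\Pi$ agrees on $Z$ with a member of $V$. But $\Pi$ restricts onto all functions on $Z$. Hence $\ell\le\dim V=D^n$, a contradiction. ∎

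**THEOREM 3.** *For $B=[0,1]^n$ and any compact metric $A$, the games satisfying (d) of Theorem 2 form an open dense subset of the smooth games.*

Proof: Openness is immediate. Using a partition of unity on $A$, approximate a given game by a game $Q(x,y)$ that is a polynomial in $y$, of degree at most $D$, with coefficients continuous in $x$. Put

$$M=Q+\varepsilon\sum_iy_i^{D+1},$$

with $\varepsilon>0$ small.

Let $M'$ be close enough to $M$. Then each $M'_p$ has the form required in Lemma 3.1, and so does its restriction to each face of positive dimension. A minimizer is a vertex, or a critical point on the face containing it in its relative interior. There are consequently at most

$$\sum_j\binom nj2^{n-j}D^j=(D+2)^n$$

best replies. So $M$ satisfies (b), and hence (d). ∎

## VI. The converse in one dimension.

Let $B=[0,1]$, let $A$ be a compact subset of some $\mathbb R^s$, and let $M$ be real-analytic in a neighborhood of $A\times B$. This includes all analytic games on the unit square.

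Choose a small open rectangle $\Omega\supset[0,1]$ in $\mathbb C$, symmetric about the real axis. Let $H$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real on $[0,1]$. If $\Omega$ is small enough, $x\mapsto M_x$ is a real-analytic map from a neighborhood of $A$ into $H$. Write $|u|_2$ for the norm in $L^2[0,1]$.

The first lemma is a Bernstein inequality for analytic families, of the kind studied in [17].

**LEMMA 4.1.** *If $\Psi$ is a real-analytic map from a neighborhood of a compact set $T\subset\mathbb R^t$ into $H$, then $\|\Psi(\tau)\|_H\le C|\Psi(\tau)|_2$ on $T$ for some $C$.*

Proof: Otherwise the semianalytic set

$$\{(\tau,\varepsilon):|\Psi(\tau)|_2^2<\varepsilon\|\Psi(\tau)\|_H^2\}$$

has a point $(\tau_0,0)$, with $\tau_0\in T$, in its closure. The curve selection lemma [14] gives an analytic arc $(\tau(\sigma),\varepsilon(\sigma))$ that starts there and lies in the set for $\sigma>0$. Write $\Psi(\tau(\sigma))=\sigma^jG(\sigma)$ with $G(0)\ne0$. Dividing by $\sigma^{2j}$ and letting $\sigma\to0$ gives $|G(0)|_2=0$. A non-zero holomorphic function cannot vanish on $[0,1]$. ∎

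**LEMMA 4.2.** *Let $\Sigma$ be a set of non-zero holomorphic functions on $\Omega$, compact under locally uniform convergence. There are $K\ge1$ and $c>0$ such that each $u\in\Sigma$ satisfies $|u(y)|\ge c\prod_{j=1}^K|y-z_j|^2$ on $[0,1]$, for suitable $z_j\in[0,1]$.*

Proof: Given $u_0\in\Sigma$, take a smaller rectangle about $[0,1]$ with no zero of $u_0$ on its boundary. All $u$ near $u_0$ have the same number of zeros $\zeta_j$ inside it. By the minimum principle, $|u(y)|/\prod|y-\zeta_j|$ has a positive lower bound there, uniform in $u$.

If $z_j$ is the point of $[0,1]$ nearest to $\zeta_j$, then $|y-\zeta_j|\ge|y-z_j|^2$ on $[0,1]$. Cover $\Sigma$ by finitely many such neighborhoods. Extra factors are at most $1$, so they may be added to equalize $K$. ∎

**THEOREM 4.** *For an analytic game with $B=[0,1]$, as above, $N(M)<\infty$ if and only if $d(M)<\infty$.*

Proof: One direction is (1). Suppose that $N=N(M)<\infty$.

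*An inequality for strategies of order at most $N$.* Apply Lemma 4.1 to the family $\sum_{i\le N}\lambda_iM_{x_i}-t$, where $x_i\in A$, $\lambda$ lies in the simplex, and $|t|\le\max|M|$. It gives $\|w_q\|_H\le C|w_q|_2$ for every $q$ of order at most $N$. Since $w_q\ge0$,

$$|w_q|_2^2\le\|w_q\|_0\int_0^1w_q\le C_0\|w_q\|_H\int_0^1w_q .$$

Consequently

$$\|w_q\|_H\le C_1\int_0^1w_q , \tag{3}$$

and we may take $C_1>\|1\|_H$.

*Extension to all strategies.* For a unit vector $\phi\in H$, the inequality $\langle\phi,w_q\rangle\le C_1\int_0^1w_q$ can be rewritten as

$$v(q)+\int f_\phi\,dq\le0,\qquad f_\phi(x)=\frac{\langle\phi,M_x\rangle-C_1\int_0^1M_x}{C_1-\langle\phi,1\rangle}.$$

The left side is the guarantee of $q$ in the game $M+f_\phi$. By the definition of $N$, its maximum is attained at a strategy of order at most $N$. The inequality therefore holds for all strategies, and so does (3).

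*The cone of the game.* Let $\mathcal C$ be the closure in $C[0,1]$ of the convex cone $\{tM_p+a:t\ge0,\ a\in\mathbb R\}$. By (3), the members of this cone satisfy $\|u\|_H\le C_2\|u\|_0$. By Montel's theorem the members of $\mathcal C$ extend to $\Omega$ and satisfy the same bound. Hence

$$\Sigma=\{u\in\mathcal C:\|u\|_0=1\}$$

is compact under locally uniform convergence on $\Omega$, and therefore in every $C^k[0,1]$.

The subspace $F=\mathcal C\cap(-\mathcal C)$ has a compact unit sphere, so it is finite-dimensional. It contains the constants. Let $P$ be a bounded projection of $C[0,1]$ onto $F$, and let $\Sigma_0=\Sigma\cap\ker P$. Each $M_x-PM_x$ lies in $\mathcal C\cap\ker P$. If $\Sigma_0$ is empty, $M$ has finite rank and we are done. Otherwise write

$$M_x=PM_x+\theta(x)h_x,\qquad h_x\in\Sigma_0,\quad\theta(x)=\|M_x-PM_x\|_0 .$$

*Absence of cancellation.* The closed convex hull of $\Sigma_0$ does not contain $0$. Suppose that $0$ were the barycenter of a probability $\nu$ on $\Sigma_0$. Let $U$ be the part of $\Sigma_0$ within distance $\frac12$ of a point in the support of $\nu$. Then $b=\int_Uu\,d\nu(u)$ is non-zero and lies in $\mathcal C\cap\ker P$. But $-b$, the integral over the complement of $U$, also lies in $\mathcal C$. This puts $b$ in $F\cap\ker P=\{0\}$, which is absurd.

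So the hull is at some distance $\kappa>0$ from $0$. For $p$ of finite order it follows that

$$\|w_p-Pw_p\|_0=\Big\|\int\theta(x)h_x\,dp\Big\|_0\ge\kappa\int\theta\,dp .$$

Thus $\|w_p\|_0\ge\kappa'\int\theta\,dp$ for a fixed $\kappa'>0$. If $w_p\ne0$, then $w_p/\|w_p\|_0\in\Sigma$, and Lemma 4.2 gives (2). If $w_p=0$, both sides of (2) vanish. Theorem 1 completes the proof. ∎

**COROLLARY 4.1.** *If no $M_p$ is constant, an analytic game with $B=[0,1]$ has finite convex dimension.*

Proof: The $w_p$ form a compact set of non-zero holomorphic functions. Apply Lemma 4.2 and Theorem 1. ∎

This covers, for example, the bell-shaped pay-off $e^{-\lambda(x-y)^2}$ with $\lambda>0$. Its mixtures are positive entire functions that tend to $0$ along the real axis, so none is constant on $[0,1]$.

## VII. Limits of the results.

Let $A$ be the unit circle and $B$ the disc $|y|\le\frac12$ in the plane. Put

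$$M(\xi,y)=\log\frac{1-\xi\cdot y}{\sqrt{1-|y|^2}},\qquad g(y)=\frac1{\sqrt{1-|y|^2}} .$$

The sections of $M$ are the Busemann functions of the Klein model of the hyperbolic plane. The geodesics of that model are straight chords. Along a geodesic with hyperbolic arc length $t$, both $g$ and $e^{M_\xi}$ have the form $\alpha e^t+\beta e^{-t}$ with $\alpha,\beta\ge0$. So $M_\xi$ is convex in $t$, and $g''=g\ge1$.

**LEMMA 5.1.** *For every $\varepsilon\ge0$, $N(M+\varepsilon g)\le3$.*

Proof: Let $M'=M+\varepsilon g+f$ and $c=\min_y\max_\xi M'$. For $\delta>0$, the sets $\{M'_\xi\le c-\delta\}$ are compact and convex and have no common point. By Helly's theorem three of them, for $\xi_1,\xi_2,\xi_3$, have no common point.

Consider the vectors in $\mathbb R^3$ that dominate $(M'(\xi_i,y))_i$ for some $y$. They form a closed set, which is convex by geodesic convexity and which omits $(c-\delta,c-\delta,c-\delta)$. A separating plane gives a mixture of the $\xi_i$ that guarantees $c-\delta$. Let $\delta\to0$ and pass to a limit. The $y$-player can hold the pay-off to $c$, so the limit is optimal. ∎

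We use Ostrowski's theorem [15] in the following form. Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C(s)$ and is closed under differentiation. If finitely many functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then some non-trivial linear combination of them, with constant coefficients, belongs to $\mathbb K$.

**THEOREM 5.** *The analytic game $M$ has $N(M)\le3$ and $d(M)=\infty$. For $\varepsilon>0$, the game $M+\varepsilon g$ has $N\le3$ and finite convex dimension, and this dimension tends to infinity as $\varepsilon\to0$.*

Proof: Lemma 5.1 bounds $N$, and Corollary 1.1 shows that $d(M+\varepsilon g)$ is finite. It remains to show that, for each $m$, the game $M$ is not a uniform limit of games of convex dimension at most $m$.

*A consequence of convex dimension $m$.* Suppose that $|M'-M|\le\varepsilon$, and that $M'$ is equivalent to a convex game $\psi$ on $B^*\subset\mathbb R^m$. Fix $y\in B$. Under the side payment $-M'(\cdot,y)$, both games have value at most $0$. A pure optimal strategy of the convex game is then a point $z(y)\in B^*$ with

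$$\psi(\xi,z(y))\le M(\xi,y)+\varepsilon\qquad\text{for all }\xi .$$

Let $\gamma$ be a chord that meets $B$. After a rotation its endpoints are $\xi=(a,b)$ and $\eta=(a,-b)$, and

$$\exp(M_\xi+M_\eta)=b^2+\frac{(y_1-a)^2}{1-|y|^2}.$$

So $M_\xi+M_\eta$ attains its minimum $c$ at every point of $\gamma\cap B$. Equivalence gives $\psi_\xi+\psi_\eta\ge c-2\varepsilon$ on $B^*$. By separation there is an affine function $l_\gamma$ with $c-3\varepsilon-\psi_\eta\le l_\gamma\le\psi_\xi$ on $B^*$. Hence

$$|l_\gamma(z(y))-M(\xi,y)|\le4\varepsilon\qquad(y\in\gamma\cap B). \tag{4}$$

*Counting parameters.* Take an integer $t>3m+1$. Consider the $2t^3$ points of $\{1,\dots,t\}\times\{1,\dots,2t^2\}$ and the $t^3$ lines with slopes in $\{1,\dots,t\}$ and intercepts in $\{1,\dots,t^2\}$. This configuration, due to Elekes [11], has $t^4$ incidences.

Assign a point $z_y\in\mathbb R^m$ to each point $y$, and an affine function $l_\gamma$ to each line $\gamma$. The $t^4$ numbers $l_\gamma(z_y)$, for $y\in\gamma$, are polynomials in only $(3m+1)t^3$ parameters. Some non-zero polynomial $W$ therefore vanishes on all such arrays.

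Place the origin so that three conditions hold:

* the distances $a_\gamma$ from the origin to the lines are positive and distinct;
* the distances $|y|$ are distinct;
* no point is the foot of the perpendicular from the origin to a line through it.

These conditions exclude only finitely many lines of positions. For $y\in\gamma$ let $b_{\gamma y}\ne0$ be the signed distance along $\gamma$ from that foot, so that $|y|^2=a_\gamma^2+b_{\gamma y}^2$.

Shrink the configuration by a small factor $s>0$, so that its points lie in $B$. Let $\xi$ be the forward endpoint of the chord $s\gamma$, and put $\beta_\gamma=\sqrt{1-a_\gamma^2s^2}$. Direct calculation gives

$$M(\xi,sy)=\log\beta_\gamma-T_{\gamma y}(s),\qquad T_{\gamma y}(s)=\operatorname{artanh}\frac{s\,b_{\gamma y}}{\beta_\gamma}.$$

The sign and the term $\log\beta_\gamma$ can be absorbed into $l_\gamma$. If (4) were possible for arbitrarily small $\varepsilon$, we would have $W\big((T_{\gamma y}(s))\big)=0$ for all small $s>0$.

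*Independence.* The derivatives

$$T'_{\gamma y}=\frac{b_{\gamma y}}{\beta_\gamma\,(1-|y|^2s^2)}$$

lie in the field $\mathbb K$ generated over $\mathbb C(s)$ by the $\beta_\gamma$. By Ostrowski's theorem, some non-trivial combination $\sum c_{\gamma y}T_{\gamma y}$ would lie in $\mathbb K$.

Because the $a_\gamma$ are positive and distinct, $\mathbb K$ has an automorphism that changes the sign of one chosen $\beta_\gamma$ and fixes the others. It commutes with differentiation. It follows that, for each $\gamma$ separately, $\sum_{y\in\gamma}c_{\gamma y}T'_{\gamma y}$ is the derivative of an algebraic function. Such a derivative has no residues. But $T'_{\gamma y}$ has a non-zero residue at $s=1/|y|$, where the other terms of this sum are regular. So every $c_{\gamma y}$ vanishes, a contradiction. ∎

## BIBLIOGRAPHY

1. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
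2. H. F. Bohnenblust, S. Karlin, L. S. Shapley, Games with continuous, convex pay-off, RAND P-66, 1949.
3. J. Bolte, S. Gaubert, G. Vigeral, Definable zero-sum stochastic games, arXiv:1301.1967.
4. M. Dresher, S. Karlin, L. S. Shapley, Polynomial games, in *Contributions to the Theory of Games* I, Princeton, 1950.
5. J. Finocchiaro, R. Frongillo, Convex elicitation of continuous properties, *NeurIPS*, 2018.
6. J. Finocchiaro, R. Frongillo, B. Waggoner, An embedding framework for the design and analysis of consistent polyhedral surrogates, arXiv:2206.14707; Unifying lower bounds on prediction dimension of consistent convex surrogates, arXiv:2102.08218.
7. L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras, Solving min-max optimization with hidden structure via gradient descent ascent, arXiv:2101.05248.
8. I. Glicksberg, A derivative test for finite solutions of games, *Proc. Amer. Math. Soc.* 4 (1953).
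9. I. Glicksberg, O. Gross, Optimal sets for games over the square, RAND RM-889, 1952.
10. O. Gross, A rational game on the square, in *Contributions to the Theory of Games* III, Princeton, 1957.
11. G. Elekes, Sums versus products in number theory, algebra and Erdős geometry, in *Paul Erdős and His Mathematics* II, 2002.
12. S. Karlin, On a class of games, in *Contributions to the Theory of Games* II, Princeton, 1953; On games described by bell shaped kernels, ibid. III, 1957.
13. P. Kergin, A natural interpolation of $C^K$ functions, *J. Approx. Theory* 29 (1980).
14. S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, 1965.
15. A. Ostrowski, Sur les relations algébriques entre les intégrales indéfinies, *Acta Math.* 78 (1946).
16. H. G. Ramaswamy, S. Agarwal, Convex calibration dimension for multiclass loss matrices, arXiv:1408.2764.
17. N. Roytwarf, Y. Yomdin, Bernstein classes, *Ann. Inst. Fourier* 47 (1997).
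18. N. D. Stein, A. Ozdaglar, P. A. Parrilo, Separable and low-rank continuous games, arXiv:0707.3462 (a modern account of games of finite rank).
19. G. Wang, L. Chizat, An exponentially converging particle method for the mixed Nash equilibrium of continuous games, arXiv:2211.01280.
20. Y. Yomdin, $C^k$-resolution of semialgebraic mappings, *Israel J. Math.* 57 (1987).
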